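# A Short Proof of the Syndicated Bandits Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms depend on hyper-parameters that must be chosen online. The Syndicated Bandits framework of Ding et al. assigns one EXP3 learner to each of $L$ hyper-parameters. Their main theorem bounds its expected regret by $\tilde O(T^{2/3})+O(\sum_l\sqrt{n_lT\log n_l})$, where $n_l$ is the number of candidates for the $l$-th hyper-parameter. We give a short, self-contained proof that analyzes only one of the $L$ learners and uses no tail bound beyond Markov's inequality. A single argument covers UCB and Thompson sampling, in linear and generalized linear models, and it reduces the sum over $l$ to one term. We also recover the two refinements of Ding et al., improving the rate on curved arm sets from $\tilde O(T^{4/7})$ to $\tilde O(\sqrt T)$. Finally, we show that an intermediate proposition of the original proof, which we do not need, is false as stated.

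## 1 Introduction

In a stochastic contextual bandit problem, a player repeatedly sees a set of feature vectors, selects one, and observes a noisy reward for that choice alone. Standard algorithms such as LinUCB [1, 13], LinTS [3] and UCB-GLM [14] fit a reward model and perturb its predictions in order to explore. The size of the perturbation, the amount of regularization and the settings of the fitting routine all have to be chosen while the game is being played.

Ding et al. [10] choose them with a layer of EXP3 learners [4], one per hyper-parameter, all fed the same reward. Their main result is Theorem 2 of [10]: after a random warm-up of length $T_1$ of order $T^{2/3}$,

$$
\mathbb E[R(T)]\le \tilde O(T^{2/3})+O\Big(\sum_{l=1}^L\sqrt{n_l(T-T_1)\log n_l}\Big).\tag{1}
$$

Their proof moves from a fixed configuration to the sampled one, coordinate by coordinate, and charges each of the $L$ moves to a different learner. It then bounds the regret of the fixed configuration using an imported confidence ellipsoid and an imported random matrix inequality. Thompson sampling gets a separate argument, and nonlinear links are treated by analogy.

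In this work we prove (1) from three observations.

1. **Only one learner needs to be analyzed.** We compare the algorithm with the rule that lowers the exploration parameter to its smallest candidate and keeps every other hyper-parameter as sampled.
2. **The other hyper-parameters matter through one inequality.** Whatever the regularizer or solver, the estimate fits the data almost as well as the true parameter does.
3. **Second moments suffice.** The theorem concerns expected regret, so two variance computations can replace the concentration results.

The proof of (1) invokes no result from the literature. As in [10], the bound depends on the *smallest* exploration candidate only, so the tuning set may contain arbitrarily large values.

## 2 Related work

Running one bandit algorithm on top of another appears in [8], and it was applied to the exploration parameter of LinUCB in [6]. Kang, Hsieh and Lee [11] extend [10] to continuous candidate sets. They use a different tuner and add Lipschitz and piecewise stationarity assumptions. We know of no proof of (1) other than the one in [10].

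A second line of work analyzes linear bandits without optimism. Rusmevichientong and Tsitsiklis [15] showed that forced exploration combined with greedy play has $\sqrt T$ regret on strongly convex arm sets, because regret there is quadratic in the estimation error. Our improved rate uses this mechanism. On a fixed smooth and strongly convex arm set, no warm-up is needed for uninflated Thompson sampling [2] or for LinUCB with any fixed positive width [5]. The analysis in [5] also bounds each round's regret through the estimation error and the size of the bonus. These two results require a much finer study of the design matrix, and they do not apply to general arm sets.

Our tools are classical. The warm-up, the three-term decomposition, the choice of the smallest exploration candidate and the width comparison in Theorem 1(2) come from [10]. Lemma 1 is the EXP3 argument of [4]. The recursion in Lemma 2 goes back to Lai and Wei [12] and was used for bandits in [9]. Localizing a convex loss, as in Lemma 3, is standard in M-estimation. That separate no-regret learners control only unilateral deviations is familiar from learning in games [7, Chapter 7]. Our contribution is to show that one such deviation and these elementary estimates give the whole theorem.

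**Notations.** We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, $\|A\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order.

## 3 Preliminaries

**Model.** The arm sets $\mathcal A_1,\dots,\mathcal A_T$ are IID compact subsets of the unit ball of $\mathbb R^d$. Pulling $X_t\in\mathcal A_t$ yields $Y_t=\mu(X_t^\top\theta^*)+\epsilon_t$, where $\|\theta^*\|\le S$. Observed rewards and all mean rewards lie in $[0,1]$. Given everything drawn before $Y_t$, the noise has mean zero and variance at most $\sigma^2$. With $x_{t,*}$ a maximizer of $x^\top\theta^*$ over $\mathcal A_t$, the regret is

$$
R(T)=\sum_{t=1}^T r_t(X_t),\qquad r_t(x)=\mu(x_{t,*}^\top\theta^*)-\mu(x^\top\theta^*)\in[0,1].
$$

The first $T_1$ arms are pulled at random and are IID. The regularity assumption of [10] says that $\Sigma=\mathbb E[X_1X_1^\top]\succeq\sigma_0I$ for such an arm, with $\sigma_0>0$.

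The link $\mu$ is nondecreasing and continuously differentiable, with $0<\kappa\le\mu'\le k_\mu$ on $[-S-1,S+1]$. We take $k_\mu\ge1$. The identity and logistic links qualify. With $S=\|\theta^*\|$, these conditions follow from those under which UCB-GLM is analyzed in [14].

**Base algorithms.** Let $m'=\mu$, and define the design matrix and the convex loss

$$
G_t=\sum_{s<t}X_sX_s^\top,\qquad \ell_t(\theta)=\sum_{s<t}\big(m(X_s^\top\theta)-Y_sX_s^\top\theta\big).
$$

At round $t$ the algorithm forms an estimate $\hat\theta_t$ and a positive definite matrix $V_t$ such that, for a constant $\eta\ge0$,

$$
\ell_t(\hat\theta_t)\le\ell_t(\theta^*)+\eta,\qquad V_t\succeq G_t.\tag{2}
$$

With exploration parameter $\alpha\ge0$, it pulls

$$
X_t(\alpha)\in\operatorname*{argmax}_{x\in\mathcal A_t}\ x^\top\hat\theta_t+\alpha\,b_t(x),\qquad
b_t(x)=\begin{cases}\|x\|_{V_t^{-1}}&\text{(UCB)},\\ x^\top V_t^{-1/2}\xi_t,\quad \xi_t\sim N(0,I)&\text{(TS)}.\end{cases}\tag{3}
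$$

Condition (2) holds for the usual choices. Suppose $V_t=\lambda I+G_t$ and $\hat\theta_t$ minimizes $\ell_t(\theta)+\frac\lambda2\|\theta\|^2$ to within a tolerance $\varepsilon$. Comparing with $\theta^*$ gives (2) with

$$
\eta=\lambda_{\max}S^2/2+\varepsilon\qquad\text{for every }\lambda\le\lambda_{\max}.
$$

This covers LinUCB, LinTS, UCB-GLM and its Thompson sampling counterpart. It also covers the three kinds of hyper-parameter treated in the proof of (1) in [10]: the exploration rate, the regularizer, and the step size of an optimization loop run to convergence. Remark 3 in the Appendix handles degenerate unregularized fits and other estimators.

## 4 The two-layer structure for the exploration parameter

Let $J=\{\alpha_1,\dots,\alpha_n\}\subset[0,\infty)$ and $\alpha_*=\min J$. We restate the procedure of [10], placing the draw of the exploration parameter as late as possible.

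> **Algorithm 1 (two-layer tuning [10]).** Pull random arms for $T_1$ rounds. Set $w_1=\dots=w_n=1$ and $\beta=\min\{1,\sqrt{n\log n/((e-1)T)}\}$. For $t=T_1+1,\dots,T$:
>
> (a) Observe $\mathcal A_t$. Form $(\hat\theta_t,V_t)$ satisfying (2). Draw $\xi_t$ and any randomness used to break ties.
>
> (b) Draw $i_t=j$ with probability $p_j(t)=\beta/n+(1-\beta)w_j/\sum_iw_i$.
>
> (c) Pull $X_t=X_t(\alpha_{i_t})$, observe $Y_t$, and multiply $w_{i_t}$ by $\exp\big(\beta Y_t/(n\,p_{i_t}(t))\big)$.

We allow step (a) to choose $(\hat\theta_t,V_t)$ by any randomized, history-dependent rule that respects (2). This freedom will absorb the additional learners in Section 5.

### 4.1 Regret analysis

Put $\tilde X_t=X_t(\alpha_*)$. Following [10], we write

$$
\mathbb E[R(T)]=\underbrace{\mathbb E\sum_{t>T_1}r_t(\tilde X_t)}_{\text{(A)}}+\underbrace{\mathbb E\sum_{t>T_1}\big(\mu(\tilde X_t^\top\theta^*)-\mu(X_t^\top\theta^*)\big)}_{\text{(B)}}+\underbrace{\mathbb E\sum_{t\le T_1}r_t(X_t)}_{\text{(C)}}.
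$$

Quantity (C) is at most $T_1$, and EXP3 controls Quantity (B).

**Lemma 1.** *Quantity (B) is at most $\Gamma_n:=2\sqrt{(e-1)nT\log n}$.*

For Quantity (A), we show that after the warm-up the objective in (3) differs from $x^\top\theta^*$ by a function with a small Lipschitz constant. Let $\nu=1$ for UCB and $\nu=d$ for TS, and set

$$
M=\frac4{\sigma_0}\Big(\nu\alpha_*^2+\frac{4\eta}{\kappa}+\frac{8\sigma^2d}{\kappa^2}\log\big(1+2T/\sigma_0\big)\Big).
$$

**Theorem 1.** *Algorithm 1 satisfies the following bounds.*

*(1) For $1\le T_1\le T$,*

$$
\mathbb E[R(T)]\le T_1+\frac{4T}{\sigma_0^2T_1}+2k_\mu T\sqrt{\frac M{T_1}}+\Gamma_n.
$$

*For $T_1=\lceil T^{2/3}\rceil$ this is $O(T^{2/3}\sqrt{\log T})+\Gamma_n$.*

*(2) Consider UCB with $T_1=0$ and $V_t\succeq\lambda_0I+G_t$, where $\lambda_0>0$. Suppose that, with probability at least $1-\delta$, $\|\hat\theta_t-\theta^*\|_{V_t}\le\alpha_*$ for all $t\le T$. Then*

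$$
\mathbb E[R(T)]\le(1+2k_\mu\alpha_*)\sqrt{2dT\log(1+T/\lambda_0)}+\delta T+\Gamma_n.
$$

*(3) Suppose that, for a constant $\gamma>0$,*

$$
(x_{t,*}-x)^\top\theta^*\ge\gamma\|x_{t,*}-x\|^2\quad\text{for all }t\text{ and all }x\in\mathcal A_t.\tag{4}
$$

*Then for $1\le T_1\le T$,*

$$
\mathbb E[R(T)]\le T_1+\frac T{T_1}\Big(\frac4{\sigma_0^2}+\Big(1+\frac{k_\mu}\gamma\Big)M\Big)+\Gamma_n.
$$

*This is $O(T^{4/7})+\Gamma_n$ for $T_1=\lceil T^{4/7}\rceil$, and $O(\sqrt T\log T)+\Gamma_n$ for $T_1=\lceil\sqrt T\rceil$.*

Only part (1) is needed for the main bound (1).

**Remark 1.** Parts (2) and (3) contain the corresponding parts of [10, Theorem 1].

The hypothesis of part (2) says that every candidate is at least the theoretical exploration parameter. For ridge regression with fixed $\lambda>0$ and conditionally $\sigma$-sub-Gaussian noise, [1, Theorem 2] shows that it holds whenever

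$$
\alpha_*\ge\sigma\sqrt{d\log(1+T/\lambda)+2\log(1/\delta)}+S\sqrt\lambda .
$$

Taking $\delta\le T^{-1/2}$ gives the rate $\tilde O(\sqrt T)+\Gamma_n$, with the same linear dependence on $\alpha_*$ as in [10].

For part (3), we read the curvature hypothesis in the form in which [10, Appendix A.2] uses it. The set $\mathcal A_t$ is convex, and its points within a fixed distance $\rho\in(0,2]$ of $x_{t,*}$ lie in the tangent ball of radius $1/c$, centered at $x_{t,*}-\theta^*/(c\|\theta^*\|)$. (If $\theta^*=0$, the regret is zero.) Expanding the square shows that each such point $x'$ satisfies

$$
(x_{t,*}-x')^\top\theta^*\ge\tfrac c2\|\theta^*\|\,\|x_{t,*}-x'\|^2.
$$

For any $x\in\mathcal A_t$, take $x'=x_{t,*}+\frac\rho2(x-x_{t,*})$. This gives (4) with $\gamma=c\rho\|\theta^*\|/4$.

## 5 The Syndicated Bandits framework for multiple hyper-parameters

Now let there be $L$ hyper-parameters, with candidate sets $J_1,\dots,J_L$ of sizes $n_1,\dots,n_L$. The first is the exploration parameter; if it is held fixed, take $n_1=1$. The others determine how $(\hat\theta_t,V_t)$ is computed.

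> **Algorithm 2 (Syndicated Bandits [10]).** Pull random arms for $T_1$ rounds. Keep $L$ sets of weights, the $l$-th initialized as in Algorithm 1 with $n=n_l$. In each later round, draw indices $i_t(1),\dots,i_t(L)$ independently, each as in step (b). Run the base algorithm with the selected values. Update every set of weights as in step (c), using the common reward $Y_t$.

### 5.1 Regret analysis

Seen from the first learner, the remaining $L-1$ learners are just one way of carrying out step (a). No new decomposition is required.

**Theorem 2.** *Suppose the base algorithm pulls arms by (3) and satisfies (2) for every configuration in $J_2\times\dots\times J_L$. Then all three parts of Theorem 1 hold for Algorithm 2, with $J=J_1$ and $n=n_1$. In particular, for $T\ge27$ and $T_1=\lceil T^{2/3}\rceil$,*

$$
\mathbb E[R(T)]\le O\big(T^{2/3}\sqrt{\log T}\big)+4\sqrt{n_1(T-T_1)\log n_1},
$$

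*which implies (1). The hidden constant depends only on $d,\sigma_0,\sigma,\kappa,k_\mu,\eta$ and $\min J_1$.*

**Remark 2.** The printed statement of [10, Theorem 2] assumes only that the pulled arm has a fixed distribution given the history and the hyper-parameters. Its proof then specializes to UCB and TS algorithms for generalized linear models, the class made explicit in Section 3. Some such restriction is necessary: Appendix A.3.2 gives a base algorithm that meets the printed assumption and has linear regret. Neither proof covers neural network models.

## 6 Conclusion

The regret bound for Syndicated Bandits follows from the guarantee of one EXP3 learner and a mean-square bound on the estimation error. The warm-up makes every admissible fit accurate, and the first learner protects against overly large exploration candidates. The bound would be unchanged if the other learners chose arbitrarily. A theoretical account of their empirical benefit, reported in [10], will therefore need a different kind of guarantee.

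## A Appendix

### A.1 Proof of Lemma 1

If $n=1$, Quantity (B) is zero. If $\beta=1$, then $\Gamma_n\ge T$. So assume $0<\beta<1$. Put $q=\beta/n$ and $p=p_{i_t}(t)$, so that $qY_t/p\le1$.

In round $t$ only $w_{i_t}$ changes, and its share of the total weight is at most $p/(1-\beta)$. We have $\log(1+z)\le z$, and $e^z-1\le z+(e-2)z^2$ on $[0,1]$. Hence the logarithm of the total weight grows by at most

$$
\frac p{1-\beta}\big(e^{qY_t/p}-1\big)\le\frac{qY_t+(e-2)q^2/p}{1-\beta}.
$$

The total weight starts at $n$, and at the end it is at least the weight of $\alpha_*$. If $j$ is the index of $\alpha_*$, this gives

$$
(1-\beta)\Big(q\sum_{t>T_1}\frac{Y_t\mathbf 1\{i_t=j\}}{p_j(t)}-\log n\Big)\le\sum_{t>T_1}\Big(qY_t+\frac{(e-2)q^2}{p_{i_t}(t)}\Big).
$$

Condition on everything drawn before step (b) of round $t$, which fixes $\tilde X_t$ and $p(t)$. Then $Y_t\mathbf 1\{i_t=j\}/p_j(t)$ has mean $\mu(\tilde X_t^\top\theta^*)\le1$, and $1/p_{i_t}(t)$ has mean $n$. Taking expectations, dividing by $q$ and rearranging yields

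$$
\text{(B)}\le\beta T+(e-2)\beta T+\frac{n\log n}\beta=\Gamma_n.\qquad\blacksquare
$$

### A.2 Proof of Theorem 1

#### A.2.1 Useful lemmas

Let $Z_t=\sum_{s<t}\epsilon_sX_s=-\nabla\ell_t(\theta^*)$.

**Lemma 2.** *Fix $\tau>0$ and let $W_t=\tau I+G_t$. Then*

$$
\sum_{s=1}^T\|X_s\|^2_{W_{s+1}^{-1}}\le d\log(1+T/\tau),\qquad 
\mathbb E\|Z_t\|^2_{W_t^{-1}}\le\sigma^2d\log(1+T/\tau)\quad(t\le T).
$$

*Proof.* Since $W_s=W_{s+1}-X_sX_s^\top$,

$$
\|X_s\|^2_{W_{s+1}^{-1}}=1-\frac{\det W_s}{\det W_{s+1}}\le\log\frac{\det W_{s+1}}{\det W_s}.
$$

The sum telescopes, with $W_1=\tau I$ and $W_{T+1}\preceq(\tau+T)I$. This proves the first claim.

Next expand $Z_{s+1}=Z_s+\epsilon_sX_s$. The cross term has mean zero, because $Z_s$, $X_s$ and $W_{s+1}$ are determined before $Y_s$ is drawn. As $W_{s+1}^{-1}\preceq W_s^{-1}$,

$$
\mathbb E\|Z_{s+1}\|^2_{W_{s+1}^{-1}}\le\mathbb E\|Z_s\|^2_{W_s^{-1}}+\sigma^2\,\mathbb E\|X_s\|^2_{W_{s+1}^{-1}}.
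$$

Sum over $s<t$ and apply the first claim. $\blacksquare$

**Lemma 3.** *Let $T_1\ge1$, $\tau=\sigma_0T_1/2$, $\mathcal E=\{G_{T_1+1}\succeq\tau I\}$ and $e_t=\min\{1,\|\hat\theta_t-\theta^*\|\}$. Then $\mathbb P(\mathcal E^c)\le4/(\sigma_0^2T_1)$, and for $T_1<t\le T$,*

$$
\mathbb E[\mathbf 1_{\mathcal E}\,e_t^2]\le\frac1\tau\Big(\frac{4\eta}\kappa+\frac{8\sigma^2d}{\kappa^2}\log(1+T/\tau)\Big).
$$

*Proof.* The warm-up matrices $X_sX_s^\top$ are IID with Frobenius norm at most $1$, so $\mathbb E\|G_{T_1+1}-T_1\Sigma\|_F^2\le T_1$. On $\mathcal E^c$ this norm exceeds $\tau$, because $T_1\Sigma\succeq2\tau I$. Markov's inequality gives $\mathbb P(\mathcal E^c)\le T_1/\tau^2=4/(\sigma_0^2T_1)$.

Let $\theta^*+u$ be the point of the segment $[\theta^*,\hat\theta_t]$ with $\|u\|=e_t$. By (2) and convexity, $\ell_t(\theta^*+u)\le\ell_t(\theta^*)+\eta$. Within distance $1$ of $\theta^*$ we have $\nabla^2\ell_t\succeq\kappa G_t$, and on $\mathcal E$ we have $G_t\succeq W_t/2\succeq\tau I$. So on $\mathcal E$, Taylor's theorem and the inequality $ab\le\frac\kappa8a^2+\frac2\kappa b^2$ give

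$$
\eta\ \ge\ \frac\kappa4\|u\|_{W_t}^2-u^\top Z_t\ \ge\ \frac\kappa8\|u\|_{W_t}^2-\frac2\kappa\|Z_t\|_{W_t^{-1}}^2\ \ge\ \frac{\kappa\tau}4e_t^2-\frac2\kappa\|Z_t\|^2_{W_t^{-1}}.\tag{5}
$$

Rearrange, take expectations and apply Lemma 2. $\blacksquare$

#### A.2.2 Formal proof

By Lemma 1 and $\text{(C)}\le T_1$, it remains to bound Quantity (A).

**(1).** Let $\zeta_t=1$ for UCB and $\zeta_t=\|\xi_t\|$ for TS, so that $\mathbb E\zeta_t^2=\nu$. On $\mathcal E$ we have $V_t\succeq\tau I$ for $t>T_1$, so $b_t$ is Lipschitz with constant $\zeta_t/\sqrt\tau$. Thus $\tilde X_t$ maximizes the sum of $x^\top\theta^*$ and a function whose Lipschitz constant is at most

$$
D_t=\|\hat\theta_t-\theta^*\|+\alpha_*\zeta_t/\sqrt\tau .
$$

Comparing $\tilde X_t$ with $x_{t,*}$ gives

$$
(x_{t,*}-\tilde X_t)^\top\theta^*\le D_t\,\|x_{t,*}-\tilde X_t\|\qquad\text{on }\mathcal E.\tag{6}
$$

Put $\bar D_t=\min\{1,D_t\}\le e_t+\alpha_*\zeta_t/\sqrt\tau$. By Lemma 3,

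$$
\mathbb E[\mathbf 1_{\mathcal E}\bar D_t^2]\le2\,\mathbb E[\mathbf 1_{\mathcal E}\,e_t^2]+2\nu\alpha_*^2/\tau\le M/T_1.\tag{7}
$$

Any two arms are at distance at most $2$, so (6) gives $r_t(\tilde X_t)\le\min\{1,2k_\mu D_t\}\le2k_\mu\bar D_t$ on $\mathcal E$. By (7) and the Cauchy–Schwarz inequality,

$$
\text{(A)}\le T\,\mathbb P(\mathcal E^c)+2k_\mu T\sqrt{M/T_1}.
$$

The bound on $\mathbb P(\mathcal E^c)$ in Lemma 3 completes part (1).

**(2).** We follow [10]. On the confidence event, $|x^\top(\hat\theta_t-\theta^*)|\le\alpha_*b_t(x)$ for all $x$. Hence

$$
x_{t,*}^\top\theta^*\le x_{t,*}^\top\hat\theta_t+\alpha_*b_t(x_{t,*})\le\tilde X_t^\top\hat\theta_t+\alpha_*b_t(\tilde X_t)\le\tilde X_t^\top\theta^*+2\alpha_*b_t(\tilde X_t).
$$

Adding the optimality inequalities for $X_t$ and $\tilde X_t$ in (3) gives $(\alpha_{i_t}-\alpha_*)\big(b_t(X_t)-b_t(\tilde X_t)\big)\ge0$. The two arms coincide when $\alpha_{i_t}=\alpha_*$, so $b_t(\tilde X_t)\le b_t(X_t)$ in every case.

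Take $W_t=\lambda_0I+G_t$ and $v_t=\|X_t\|^2_{W_t^{-1}}\ge b_t(X_t)^2$. On the confidence event we obtain

$$
r_t(\tilde X_t)\le\min\{1,2k_\mu\alpha_*\sqrt{v_t}\}\le(1+2k_\mu\alpha_*)\sqrt{\min\{1,v_t\}}.
$$

By the Sherman–Morrison formula, $\min\{1,v_t\}\le2v_t/(1+v_t)=2\|X_t\|^2_{W_{t+1}^{-1}}$. Sum over $t$, using Cauchy–Schwarz and the first claim of Lemma 2 with $\tau=\lambda_0$. The complement of the confidence event contributes at most $\delta T$. This proves part (2).

**(3).** On $\mathcal E$, (4) and (6) give $\|x_{t,*}-\tilde X_t\|\le D_t/\gamma$. Substituting this back into (6),

$$
r_t(\tilde X_t)\le\min\{1,k_\mu D_t^2/\gamma\}\le(1+k_\mu/\gamma)\bar D_t^2.
$$

By (7), $\text{(A)}\le T\,\mathbb P(\mathcal E^c)+(1+k_\mu/\gamma)MT/T_1$. This proves part (3). $\blacksquare$

**Remark 3.** Parts (1) and (3) use (2) and (3) only on $\mathcal E$, so an unregularized algorithm may act arbitrarily while $G_t$ is singular. It may also use any $\hat\theta_t$ when $\ell_t$ has no minimizer. In that case the convex set $\{\ell_t\le\ell_t(\theta^*)\}$ is unbounded, so (5) holds with some unit vector $u$.

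The loss condition in (2) can also be replaced by a confidence bound. Suppose an estimator satisfies $\|\hat\theta_t-\theta^*\|_{V_t}\le C$ with probability at least $1-1/T$ for each $t>T_1$. Then $\mathbb E[\mathbf 1_{\mathcal E}e_t^2]\le C^2/\tau+1/T$, and both parts hold with $M=4(\nu\alpha_*^2+C^2)/\sigma_0+2$.

### A.3 Analysis of Theorem 2

#### A.3.1 Proof of Theorem 2

Given the past and $\mathcal A_t$, the indices $i_t(1),\dots,i_t(L)$ are independent. We may therefore draw $i_t(2),\dots,i_t(L)$ first, compute $(\hat\theta_t,V_t)$ from them, and regard this as part of step (a) of Algorithm 1. The resulting pair satisfies (2). The first learner then performs exactly steps (b) and (c). So Algorithm 2 is an instance of Algorithm 1 with $J=J_1$, and Theorem 1 applies.

For $T\ge27$ and $T_1=\lceil T^{2/3}\rceil$ we have $T\le2(T-T_1)$. Hence $\Gamma_{n_1}\le4\sqrt{n_1(T-T_1)\log n_1}$. $\blacksquare$

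#### A.3.2 Comparison with the best joint configuration fails

This subsection is not used in the proofs above. Proposition 1 of [10] concerns any base algorithm with the fixed-distribution property of Remark 2. It asserts that the regret of Algorithm 2 exceeds that of the best fixed configuration, evaluated on the same histories, by at most

$$
2\sum_{l=1}^L\sqrt{(e-1)n_l(T-T_1)\log n_l}.
$$

Its proof treats the reward seen by learner $l$ as if coordinates $l+1,\dots,L$ had their comparator values. In the algorithm they have their sampled values.

For a counterexample, take $d=1$, $\theta^*=1$, the identity link, arms $\{0,1\}$ and no noise. Let there be $L=\lceil\log_2(2T)\rceil$ binary hyper-parameters, and let the base algorithm pull arm $1$ exactly when all of them equal $1$. The all-ones configuration has no regret after the warm-up.

The learners' weights stay equal until they receive a nonzero reward. By a union bound, the probability that this ever happens is at most $T2^{-L}\le1/2$. Thus

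$$
\mathbb E[R(T)]\ge(T-T_1)/2,
$$

whereas the proposition would give at most $T_1+O(\sqrt T\log T)$. For $T_1=O(T^{2/3})$ and large $T$, this contradicts the proposition. It also shows that (1) cannot hold for unrestricted base algorithms. Our proof avoids the problem by changing only one coordinate.
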